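# The Volume of the Set of Confusion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction $V$ of all $J\times J$ confusion matrices can be attained with a given set of features. For nearly perfect features we find $1-V$ to first order, uniformly over all distributions. It is an explicit combination of the probabilities that a forced-choice observer ranks the true labeling last. It follows that under repeated measurement $1-V$ decays at a rate equal to the smallest pairwise Rényi divergence of order $1-1/J$, and we also find the prefactor. For weak features, $V$ is comparable to the $(J-1)$-th power of an expected determinant. With three classes we obtain the sharp lower constant in this comparison and all cases of equality.

**Keywords:** Multi-classification, ROC surface, Critical function, Mixed volume, Rényi divergence

**JEL Codes:** C12, C38, C44

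## 1 Introduction

Choosing a classifier means trading one kind of error against another, and the features determine which trades are available. With $J$ classes, the menu is the set $T$ of confusion matrices produced by critical functions. Feng (2025, Example 4.1) studies this set. Answering the objection that it is too thin to carry a volume, that paper shows that with three classes its volume is positive outside a degenerate case. We ask how large the volume is.

Let $V$ be the volume of $T$ divided by the volume of all stochastic matrices. It is the probability that a randomly drawn target confusion matrix can be met exactly. It equals $0$ for useless features and $1$ for perfect ones, and $V=2\,\mathrm{AUC}-1$ when $J=2$.

Our main result identifies the missing volume $1-V$. For three classes with densities $f_0,f_1,f_2$, it reads

$$1-V=\Omega+O(\Omega^{7/6}),\qquad \Omega=2\sum_{i\ne j}r_{ij}+48\,\omega, \tag{1}$$

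with an absolute constant in the remainder. Here $r_{ij}$ is the expected minimum of $f_i/f_j$ over three draws from class $j$. The number $\omega$ is the probability that, given one draw from each class, the true labeling is the least likely of the six. Theorem 4.1.1 gives the formula for any numbers of classes and decisions. It needs no smoothness, overlap or margin assumption.

For $n$ independent measurements we deduce

$$-\frac1n\log(1-V^{(n)})\to\min_{i\ne j}D_{1-1/J}(P_j\|P_i), \tag{2}$$

where $D_a$ is the Rényi divergence of order $a$. Thus only pairs of classes affect the rate, but the divergence applied to a pair depends on the total number of classes.

Finally, for three classes we turn positivity of the volume into the sharp inequality

$$V\geqslant\left(\frac16\int\left|\det\big(f(x_1),f(x_2),f(x_3)\big)\right|d\mu^3\right)^2. \tag{3}$$

## 2 Literature

Most work on multi-class ROC volumes concerns the diagonal of the confusion matrix; see Scurfield (1996) and He and Frey (2008). The closest paper is Feng et al. (2026). It uses mixed volumes to express the volume under the diagonal surface as an expected maximum over labelings. We use the same kind of Minkowski sum representation for the whole $J(J-1)$-dimensional set.

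For the whole matrix, Ferri et al. (2003) and Everson and Fieldsend (2006) compute volumes of dominated regions. Edwards et al. (2005) find that the volume under the error hypersurface tends to zero for both guessing and perfect observers. Our quantity is the volume of the attainable set itself, and we study the same two limits.

Dahl (1999) studies this set for finite features. Kong (2021) proposes its volume as a measure of information and evaluates it as a power of a determinant when the feature takes exactly $J$ values. With two decisions the set is a zonoid, whose volume is an expected absolute determinant (Vitale, 1991; Koshevoy and Mosler, 1996).

Under repeated measurement, the Bayes error is governed by the smallest pairwise Chernoff information (Leang and Johnson, 1997). The link between the binary AUC and $D_{1/2}$ is classical; see Shapiro (1999). Mu et al. (2021) and Farooq et al. (2024) use whole families of Rényi divergences to compare two repeated experiments. To our knowledge, (1), (3) and the cases $J\geqslant3$ of (2) are new.

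## 3 Synopsis

Section 4 proves the first-order formula. We solve two limiting cases, in which ambiguous observations are either rare or only slightly ambiguous. Polynomiality of volume then extends these calculations to every distribution. Section 5 treats repeated measurements, and section 6 proves (3). The technical addendum contains one volume computation. Standard facts about mixed volumes and mixed area measures are taken from Schneider (2014, section 5.1).

## 4 On Nearly Perfect Classification

### 4.1 Basic Settings and the First-Order Formula

Fix $J\geqslant2$ classes and $K\geqslant2$ decisions, and put $m=K-1$ and $N=Jm$. Constants $c,C>0$ depend only on $J$ and $K$.

Class $j\in\{0,\dots,J-1\}$ has law $P_j$, with density $f_j$ with respect to $\mu=\sum_jP_j$. Write $f=(f_0,\dots,f_{J-1})$. A critical function $\phi$ is a measurable map into the probability simplex $\Delta\subset\mathbb R^K$. The set

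$$T_K=\left\{\left(\int f_j\phi_k\,d\mu\right)_{j,k}:\phi\text{ a critical function}\right\}\subset\Delta^J$$

is compact and convex. Define

$$V_K=\mathbb P\{M\in T_K\},\qquad M\text{ uniform on }\Delta^J.$$

Using the first $m$ columns as coordinates, $V_K=(m!)^J\operatorname{vol}_N(T_K)$. The quantity $V$ of the introduction is $V_J$.

**Definition 4.1.1.** A *pattern* is a nonconstant map $g:\{1,\dots,K\}\to\{0,\dots,J-1\}$. Its *type* $\alpha$ is given by $\alpha_j=|g^{-1}(j)|$. With $\sigma$ ranging over permutations, set

$$\omega(g)=\frac1{K!}\int\min_\sigma\prod_{k=1}^Kf_{g(k)}(x_{\sigma(k)})\,d\mu^K,\qquad d(g)=\prod_j\frac{m!}{(m-\alpha_j)!},\qquad \Omega_K=\sum_gd(g)\,\omega(g).$$

Given independent $X_k\sim P_{g(k)}$, the number $\omega(g)$ is the probability that the true ordering has the lowest likelihood, with ties broken at random.

Call a type *extreme* if it equals $me_j+e_i$ for some $i\ne j$. In that case $\omega(g)=r_{ij}/K!$, where

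$$r_{ij}=\mathbb E\min_{k\leqslant K}\frac{f_i}{f_j}(X_k)=\int_0^\infty P_j\{f_i>tf_j\}^K\,dt \tag{4}$$

and $X_1,\dots,X_K$ are independent with law $P_j$. For $K\geqslant3$, the extreme types contribute $m\sum_{i\ne j}r_{ij}$ to $\Omega_K$.

**Theorem 4.1.1 (Missing volume).** *For all $P_0,\dots,P_{J-1}$,*

$$|1-V_K-\Omega_K|\leqslant C\,\Omega_K^{1+\frac1{2K}}, \tag{5}$$

*and*

$$c\max_{i\ne j}r_{ij}\leqslant1-V_K\leqslant C\max_{i\ne j}r_{ij}. \tag{6}$$

For $J=K=3$, the six remaining patterns each have $d(g)=8$, which gives (1).

It suffices to treat finite sample spaces. Indeed, partition the range of $f$ into finitely many small cells and record only the cell. This changes $f$ by a uniformly small amount, so $T_K$ converges in the Hausdorff metric and each $\omega(g)$ converges.

In the rest of section 4 the sample space is finite, with nonzero *atoms* $v_x=(P_j\{x\})_j$. Then $T_K$ is the Minkowski sum

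$$T_K=\sum_xv_x\otimes\Delta,\qquad v\otimes\Delta=\{vy^{\mathsf T}:y\in\Delta\}. \tag{7}$$

### 4.2 Two Limiting Cases

Suppose first that the label is revealed with probability $1-t$, and that the original feature is observed otherwise. The attainable set is then $T^t=tT_K+(1-t)\Delta^J$.

**Lemma 4.2.1 (Rare ambiguity).** *As $t\downarrow0$, $\mathbb P\{M\notin T^t\}=\Omega_Kt^K+o(t^K)$.*

*Proof of Lemma 4.2.1.*

**step 1** For a matrix $L$, write $L_g=(L_{g(k),k})_{k\leqslant K}$. Define

$$\eta_g(\lambda)=\sum_x\min_k\lambda_kv_{x,g(k)},\qquad R_g=\{y\in\mathbb R_+^K:\langle\lambda,y\rangle<\eta_g(\lambda)\text{ for some }\lambda\in\mathbb R_+^K\}.$$

Since $\eta_g(\lambda)\leqslant\min_k\lambda_k$, we have $R_g\subset[0,1]^K$. Lemma T.1 gives $\operatorname{vol}R_g=\omega(g)$.

Any $a\leqslant m$ entries of one row of $M$ have joint density $\frac{m!}{(m-a)!}(1-\sum y)^{m-a}$, and the rows are independent. Hence

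$$\mathbb P\{M_g\in tR_g\}=d(g)\omega(g)t^K+o(t^K). \tag{8}$$

Fix $A>0$. If $M_g\in AtR_g$ for two distinct patterns, then at least $K+1$ entries of $M$ are at most $At$. This event has probability $o(t^K)$.

**step 2** Let $L\geqslant0$ have a zero in every row. Then

$$\min_{M'\in T^t}\langle L,M'\rangle=t\sum_x\min_k\sum_jL_{jk}v_{xj}. \tag{9}$$

By separation and subtraction of row minima, $M\notin T^t$ if and only if $\langle L,M\rangle$ is smaller than (9) for some such $L$.

Taking $L$ supported on the entries $(g(k),k)$ shows that $M_g\in tR_g$ implies $M\notin T^t$. By step 1, $\mathbb P\{M\notin T^t\}\geqslant\Omega_Kt^K+o(t^K)$.

**step 3** For nonnegative numbers,

$$\min_k\sum_ja_{jk}\leqslant\sum_g\min_ka_{g(k),k},$$

where the sum is over all maps $g$. This follows by iterating $\min(a+b,z)\leqslant\min(a,z)+\min(b,z)$. Apply it in (9). Constant maps contribute nothing, because every row of $L$ has a zero. Thus $M\notin T^t$ implies

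$$\langle L,M\rangle<t\sum_{g\text{ a pattern}}\eta_g(L_g). \tag{10}$$

Fix $\delta\in(0,1)$ and let $A=J^K/\delta$. If $M_g\notin t'R_g$, then $t'\eta_g(L_g)\leqslant\langle L_g,M_g\rangle\leqslant\langle L,M\rangle$.

Suppose that $M_g\notin\frac{t}{1-\delta}R_g$ for every pattern, and that $M_g\notin AtR_g$ for all but at most one. The right side of (10) is then at most $(1-\delta)\langle L,M\rangle+\delta\langle L,M\rangle$, a contradiction. By step 1,

$$\mathbb P\{M\notin T^t\}\leqslant(1-\delta)^{-K}\Omega_Kt^K+o(t^K).$$

Let $\delta\downarrow0$. ■

In the second case, every observation strongly favors one class.

**Lemma 4.2.2 (Slight ambiguity).** *Let $0\leqslant\epsilon\leqslant1$. Suppose that $A_0,\dots,A_{J-1}$ partition the sample space, and that $v_{xi}\leqslant\epsilon v_{xj}$ whenever $x\in A_j$ and $i\ne j$. Put*

$$\Gamma=m\sum_{i\ne j}\ \sum_{x_1,\dots,x_K\in A_j}\left(\min_k\frac{v_{x_ki}}{v_{x_kj}}\right)\prod_kv_{x_kj}. \tag{11}$$

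*Then $|1-V_K-\Gamma|\leqslant C\epsilon^2$.*

*Proof of Lemma 4.2.2.* We may assume $0<\epsilon<1/(2J)$.

**step 1** Let $p_j=P_j(A_j)$, so that $p_j\geqslant1-J\epsilon$. For a critical function $\phi$ with confusion matrix $M$, define $U\in\Delta^J$ by $U_{jk}=p_j^{-1}\sum_{x\in A_j}v_{xj}\phi_k(x)$. Then

$$M_{ik}=p_iU_{ik}+\sum_{j\ne i}\sum_{x\in A_j}v_{xi}\phi_k(x),\qquad\|M-U\|_\infty\leqslant J\epsilon. \tag{12}$$

Let $Q_{ij}\in[0,\epsilon]$ be the quantile function of $v_{xi}/v_{xj}$ under $P_j(\cdot\mid A_j)$. Put

$$\beta_{ij}(t)=p_j\int_0^tQ_{ij},\qquad B_{ik}(M)=\sum_{j\ne i}\beta_{ij}(M_{jk}).$$

By the Neyman–Pearson lemma, the inner sum in (12) is at least $\beta_{ij}(U_{jk})$. Each $\beta_{ij}$ is $\epsilon$-Lipschitz. Therefore every $M\in T_K$ satisfies

$$M_{ik}\geqslant B_{ik}(M)-J^2\epsilon^2\quad\text{for all }i,k.$$

**step 2** Conversely, let $M\in\Delta^J$. Suppose that $M_{ik}\geqslant B_{ik}(M)+J^2\epsilon^2$ for one pair $(i,k)$, and that all other entries are at least $J\epsilon$. We claim that $M\in T_K$.

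For $U\in\Delta^J$, define a critical function as follows.

- On $A_i$, use the constant probabilities $U_{i\cdot}$.
- On $A_j$ with $j\ne i$, assign atoms to decision $k$ in a fixed increasing order of $v_{xi}/v_{xj}$, until a fraction $U_{jk}$ of the $P_j$-mass is used. Split what remains of each atom among the decisions $l\ne k$ in proportion to $U_{jl}$.

Write its confusion matrix as $U+G(U)$. The map $G$ is continuous and has zero row sums. By (12), $\|G(U)\|_\infty\leqslant J\epsilon$ and $G_{ik}(U)\leqslant B_{ik}(U)$.

It follows that $U\mapsto M-G(U)$ maps $\{U\in\Delta^J:\|U-M\|_\infty\leqslant J\epsilon\}$ into itself. Brouwer's theorem gives $U+G(U)=M$ for some $U$, which proves the claim.

**step 3** Now let $M$ be uniform. The entry $M_{ik}$ has density $m(1-t)^{m-1}$ and is independent of $B_{ik}(M)\in[0,J\epsilon]$. Outside an event of probability $O(\epsilon^2)$, at most one entry is at most $J\epsilon$, and $|M_{ik}-B_{ik}(M)|>J^2\epsilon^2$ for all $i,k$.

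There, steps 1 and 2 show that $M\notin T_K$ exactly when $M_{ik}<B_{ik}(M)$ for some pair, which is necessarily unique. Hence

$$1-V_K=m\sum_{i,k}\mathbb EB_{ik}(M)+O(\epsilon^2)=m\sum_{i\ne j}p_j\int_0^1Q_{ij}(t)\,K(1-t)^m\,dt+O(\epsilon^2).$$

The integral is the expected minimum of $K$ independent ratios under $P_j(\cdot\mid A_j)$, and it is at most $\epsilon$. Replacing $p_j$ by $p_j^K$ therefore costs $O(\epsilon^2)$ and gives $\Gamma$. ■

### 4.3 The Mixed Volume Approach

A general problem has ambiguity at many scales and belongs to neither case. We use the first lemma to identify a coefficient of the volume polynomial, and the second to bound the later coefficients.

*Proof of Theorem 4.1.1.*

**step 1** We expand the volume. Consider vectors $u\in[0,1]^J$ whose largest coordinate is $1$. Let $j(u)$ be the first index of a largest coordinate, and let $\rho(u)=\max_{i\ne j(u)}u_i$.

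Take such vectors $u_1,\dots,u_n$ and weights $s_l\geqslant0$ with $\sum_ls_lu_{lj}\leqslant1$ for all $j$. Form the problem with atoms $s_lu_l$ and $(1-\sum_ls_lu_{lj})e_j$. Denote its attainable set by $T(s)$ and its normalized volume by $V(s)$. By (7), the support functions satisfy

$$h_{T(s)}=h_{\Delta^J}+\sum_ls_l\Big(h_{u_l\otimes\Delta}-\sum_ju_{lj}h_{e_j\otimes\Delta}\Big).$$

Mixed volume extends multilinearly to differences of support functions. So there are symmetric kernels $\kappa_r$, depending only on $J$ and $K$, such that

$$V(s)=1+\sum_{r=1}^N\ \sum_{l_1,\dots,l_r}\kappa_r(u_{l_1},\dots,u_{l_r})\,s_{l_1}\cdots s_{l_r}. \tag{13}$$

Write the atoms of the given problem as $v_x=s_xu_x$, and let $\Sigma_r$ be the part of degree $r$ in (13). Then $T(ts)=T^t$ and $V(ts)=1+\sum_r\Sigma_rt^r$. Lemma 4.2.1 gives

$$\Sigma_r=0\quad(r<K),\qquad\Sigma_K=-\Omega_K. \tag{14}$$

**step 2** We bound the kernels. Put $\gamma(u_1,\dots,u_K)=m\sum_{i\ne j}\min_ku_{ki}$ if all $j(u_k)$ have a common value $j$, and $\gamma=0$ otherwise. Let $\tilde\kappa_K=\kappa_K+\gamma$, and let $\tilde\kappa_r=\kappa_r$ for $r>K$. We claim that, for $K\leqslant r\leqslant N$,

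$$|\tilde\kappa_r(u_1,\dots,u_r)|\leqslant C\min\left\{\min_l\rho(u_l),\ \max_l\rho(u_l)^2\right\}. \tag{15}$$

Use only the $r$ vectors $u_1,\dots,u_r$, with $s\in[0,1/N]^r$. The coefficient of $s_1\cdots s_r$ in $V(s)$ is $r!\kappa_r$. On this cube, every coefficient of a polynomial of degree at most $N$ is bounded by $C$ times its supremum norm.

Replacing $u_l$ by $e_{j(u_l)}$ moves $T(s)$ by at most $C\rho(u_l)$ in the Hausdorff metric. It therefore changes $V(s)$ by at most $C\rho(u_l)$. The new polynomial does not involve $s_l$, so $|\kappa_r|\leqslant C\rho(u_l)$. The same bound holds for $\gamma$. This proves the first bound in (15).

Next apply Lemma 4.2.2 with $\epsilon=\max_l\rho(u_l)$, grouping the atoms by $j(u)$. Atoms proportional to $e_j$ contribute nothing to (11). Thus $\Gamma(s)$ is the homogeneous polynomial of degree $K$ with kernel $\gamma$. The coefficient of $s_1\cdots s_r$ in $V(s)-1+\Gamma(s)$ is $r!\tilde\kappa_r$, which proves the second bound.

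**step 3** We sum over the atoms of the given problem. Let

$$a(t)=\sum_{x:\rho(u_x)>t}s_x.$$

This function is nonincreasing, at most $J$, and at most $\sum_{i\ne j}P_j\{f_i>tf_j\}$. Writing the minimum in (15) as an integral over its level sets gives

$$\sum_{x_1,\dots,x_r}|\tilde\kappa_r(u_{x_1},\dots,u_{x_r})|\,s_{x_1}\cdots s_{x_r}\leqslant C\int_0^1a(t)^{r-1}a(\sqrt t)\,dt. \tag{16}$$

Let $2\leqslant\ell\leqslant K$. Formula (4), with $\ell$ in place of $K$, gives $\int_0^1a^\ell\leqslant C\Omega_\ell$. By monotonicity, $a(t)\leqslant C(\Omega_\ell/t)^{1/\ell}$. Splitting the next integral at $t=\Omega_\ell$, we obtain

$$\int_0^1a(t)^\ell a(\sqrt t)\,dt\leqslant C\int_0^{\Omega_\ell}\left(\frac{\Omega_\ell}{\sqrt t}\right)^{1/\ell}dt+C\,\Omega_\ell^{\frac1{2\ell}}\int_0^1a^\ell\leqslant C\,\Omega_\ell^{1+\frac1{2\ell}}. \tag{17}$$

For $r>K$ we have $a^{r-1}\leqslant Ca^K$. Hence $|\Sigma_r|\leqslant C\Omega_K^{1+1/(2K)}$. Together with (14), this proves (5).

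**step 4** We show that $1-V_K$ is comparable to $\Omega_K$. Since $\Omega_K\leqslant C$, (5) gives $1-V_K\leqslant C\Omega_K$.

The problem defining $T^t$ has $t^K\Omega_K$ in place of $\Omega_K$, because a revealing atom makes the minimum in $\omega(g)$ vanish. Apply (5) to that problem, with $t$ small and depending only on $J$ and $K$. Since $T_K\subset T^t$, we get $1-V_K\geqslant t^K\Omega_K/2$. Thus

$$c\,\Omega_K\leqslant1-V_K\leqslant C\,\Omega_K. \tag{18}$$

**step 5** It remains to show that $\omega$, which depends only on the type, is largest at an extreme type.

Let $\alpha$ be a type that is not extreme. Choose $i\ne j$ with $\alpha_i,\alpha_j>0$. Then both $\alpha^\pm=\alpha\pm(e_i-e_j)$ are types of patterns.

At fixed $x_1,\dots,x_K$, let $\pi_\alpha$ be the smallest likelihood of a labeling with class counts $\alpha$. Average the zero-one matrices of minimizing labelings for $\alpha^+$ and $\alpha^-$. Transportation polytopes with integer margins have integer vertices, so this average is a convex combination of labelings with counts $\alpha$. Taking the corresponding geometric mean gives $\pi_\alpha\leqslant(\pi_{\alpha^+}\pi_{\alpha^-})^{1/2}$. By the Cauchy–Schwarz inequality,

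$$\omega(\alpha)^2\leqslant\omega(\alpha^+)\,\omega(\alpha^-).$$

One of $\alpha^\pm$ has a larger sum of squares than $\alpha$. A maximizer of $\omega$ with the largest sum of squares is therefore extreme. So $\Omega_K$ is comparable to $\max_{i\ne j}r_{ij}$, and (6) follows from (18). ■

## 5 On Repeated Measurements

A superscript $(n)$ refers to the laws $P_j^{\otimes n}$. Define

$$D_{ij}=D_{1-1/K}(P_j\|P_i)=-K\log\int f_j^{1-1/K}f_i^{1/K}\,d\mu.$$

When $D_{ij}<\infty$, let $\tilde P_{ij}$ have density proportional to $f_j^{1-1/K}f_i^{1/K}$. Let $\sigma_{ij}^2$ be the variance of $\log(f_i/f_j)$ under $\tilde P_{ij}$. It is finite, since by Hölder's inequality the moment generating function is finite near zero.

**Theorem 5.1 (Rényi exponent).**

1. *For arbitrary laws,*
$$\lim_{n\to\infty}-\frac1n\log\big(1-V_K^{(n)}\big)=\min_{i\ne j}D_{ij}\in[0,\infty].$$

2. *Let $K\geqslant3$. Suppose that the laws are mutually absolutely continuous, and that no $\log(f_i/f_j)$ with $i\ne j$ is concentrated on a set $a+h\mathbb Z$. Then*
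$$1-V_K^{(n)}\sim(K-1)K^{K-\frac12}\sum_{i\ne j}\frac{e^{-nD_{ij}}}{(2\pi n\sigma_{ij}^2)^{(K-1)/2}}.$$

*Proof of Theorem 5.1.*

**step 1** For a pattern of type $\alpha$, let $H(\alpha)=\int\prod_kf_{g(k)}^{1/K}d\mu$. A minimum is at most a geometric mean, so

$$K!\,\omega^{(n)}(g)\leqslant H(\alpha)^{nK}. \tag{19}$$

In particular, $r_{ij}^{(n)}\leqslant e^{-nD_{ij}}$.

**step 2** Suppose $D_{ij}<\infty$. We change measure as in Bahadur and Ranga Rao (1960). Let $S_n$ be the sum of $n$ independent copies of $\log(f_i/f_j)$ under $\tilde P_{ij}$. Let $q_n$ be the density of $S_n-K\zeta$, where $\zeta$ is an independent standard exponential variable.

Under $P_j^{\otimes n}$, the likelihood ratio exceeds $e^y$ with probability

$$e^{-nD_{ij}/K}\,\mathbb E\big[e^{-S_n/K}1(S_n>y)\big]=Ke^{-(nD_{ij}+y)/K}q_n(y).$$

Substituting in (4),

$$r_{ij}^{(n)}=K^Ke^{-nD_{ij}}\int q_n(y)^K\,dy. \tag{20}$$

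By Chebyshev's inequality, $q_n$ gives mass at least $1/2$ to an interval of length $O(\sqrt n)$. By Hölder's inequality, the integral in (20) is at least a positive multiple of $n^{-m/2}$. Part 1 now follows from (6) and step 1.

**step 3** Assume the conditions of part 2. Write $\sigma=\sigma_{ij}$, $z=(y-\mathbb ES_n)/(\sigma\sqrt n)$, and $\varphi$ for the standard normal density. The local limit theorem for nonlattice variables of finite variance (Stone, 1965) states that, for each $h>0$,

$$\sup_y\left|\sigma\sqrt n\,\mathbb P\{y<S_n\leqslant y+h\}-h\varphi(z)\right|\to0.$$

The case $h=1$ also bounds $\sqrt n\,\mathbb P\{y<S_n\leqslant y+h\}$ by a fixed multiple of $1+h$. Since

$$q_n(y)=K^{-2}\int_0^\infty e^{-h/K}\,\mathbb P\{y<S_n\leqslant y+h\}\,dh,$$

dominated convergence gives $\sup_y|\sigma\sqrt n\,q_n(y)-\varphi(z)|\to0$.

Now $\int q_n^K=\mathbb E\,q_n(S_n-K\zeta)^m$. The central limit theorem yields

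$$(\sigma\sqrt n)^m\int q_n^K\to\int\varphi^K=(2\pi)^{-m/2}K^{-1/2}.$$

By (20), $m\sum_{i\ne j}r_{ij}^{(n)}$ has the asymptotic form stated in part 2.

**step 4** Let $\alpha$ be a type that is not extreme, with $\alpha^\pm$ as in the proof of Theorem 4.1.1. The Cauchy–Schwarz inequality gives $H(\alpha)^2<H(\alpha^+)H(\alpha^-)$. It is strict because $f_i/f_j$ is not constant. Thus $H$ is maximized only at extreme types, and by (19) the other types are exponentially negligible. Part 2 follows from (5). ■

**Example 5.1 (A reversal of rankings).** Take three classes. Test A is Gaussian with identity covariance, and its three means are at squared distance $8.5$ from one another. Test B reveals the label, except that with probability $e^{-1}$ it reports nothing. The pairwise divergences are:

| | $D_{1/2}$ | $D_{2/3}$ |
|---|---|---|
| Test A | $17/8$ | $17/6$ |
| Test B | $2$ | $3$ |

For all large $n$, every optimal pairwise AUC is higher under A, by the case $J=K=2$ of Theorem 5.1. Nevertheless, B attains a larger volume of three-class confusion matrices.

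## 6 On Comparison with Binary Decisions

For two decisions, the zonoid volume formula (Vitale, 1991) is

$$V_2=\frac1{J!}\int\left|\det\big(f(x_1),\dots,f(x_J)\big)\right|d\mu^J. \tag{21}$$

If there are exactly $J$ atoms, (7) makes $T_K$ a linear image of $\Delta^J$, and $V_K=V_2^{K-1}$, as in Kong (2021). We now see what survives of this identity in general.

**Theorem 6.1.**

1. *We have $(m!/m^m)^JV_2^m\leqslant V_K\leqslant(m!)^JV_2^m$. In particular, $V_K>0$ if and only if the laws are linearly independent.*
2. *We have $V_K\geqslant V_2^m-C(1-V_2)^{5/4}$.*
3. *If $J=3$, then $V_3\geqslant V_2^2$. When $V_2>0$, equality holds if and only if $f$, or equivalently the posterior vector, takes exactly three values almost everywhere.*

Part 3 rests on an inequality for six vectors $v_0,\dots,v_5\in\mathbb R_+^3$. Let

$$\tau(v)=\operatorname{conv}\{(0,0),(v,0),(0,v)\}\subset\mathbb R^6,$$

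and let $\mathrm{MV}$ be the coefficient of $t_0\cdots t_5$ in $\operatorname{vol}\sum_it_i\tau(v_i)$. For a triple $B$ of indices, put $w(B)=|\det v_B|\,|\det v_{B^c}|$. Let $W$ be the sum of $w$ over the ten splits $\{B,B^c\}$.

**Lemma 6.2.** *$4\,\mathrm{MV}\geqslant W$.*

*Proof of Lemma 6.2.*

**step 1** Call a family $\mathcal F$ of triples *admissible* if there are distinct linear forms $\theta_B$, $B\in\mathcal F$, such that $\theta_B(v_i)=\max_{B'\in\mathcal F}\theta_{B'}(v_i)$ whenever $i\in B$. We claim that then

$$\mathrm{MV}\geqslant\sum_{B\in\mathcal F}w(B). \tag{22}$$

We use the lifting construction of Huber and Sturmfels (1995). Lift the vertex $(v_i,0)$ to height $h_i=\max_B\theta_B(v_i)$, leaving the other vertices at height zero. For a pair of forms $(\theta,\theta')$, let $F_i$ be the face of $\tau(v_i)$ selected by the largest entries of

$$\big(0,\ \theta(v_i)-h_i,\ \theta'(v_i)\big).$$

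The six-dimensional sets $\sum_it_iF_i$ are the projections of the lower facets of the lifted sum. They tile $\sum_it_i\tau(v_i)$, and each comes from a unique pair of forms. These pairs do not depend on $t>0$. So $\mathrm{MV}$ is the sum of the corresponding nonnegative coefficients of the tiles.

At the pair $(\theta_B,0)$, the face $F_i$ contains the segment $[0,(v_i,0)]$ for $i\in B$. It contains $[0,(0,v_i)]$ for every $i$. By monotonicity of mixed volume, this pair contributes at least $w(B)$. This proves (22).

**step 2** By homogeneity and continuity, we may regard the vectors as six points in a plane, no three of them collinear. Triples are then triangles. We use three kinds of admissible families.

- A single triangle.
- The three triangles into which an interior point divides a triangle. Take the forms that interpolate $-1$ at the interior point and $0$ at the outer vertices.
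- The union of two admissible families lying on opposite closed sides of a line through two of the points.

For the last kind, add a common linear form to the second family so that the two maxima agree at those two points. Then add to the second family a large multiple of a form that vanishes on the line and is positive on that family's side.

**step 3** Label a vertex of the convex hull $0$, and label the other points $1,\dots,5$ in angular order around it. Write $ab$ for the split containing the triangle $0ab$. The triangles $234$, $134$ and $124$ represent the splits $15$, $25$ and $35$.

For $1\leqslant a<b<c\leqslant5$, define

$$\mathcal F(abc)=\begin{cases}\{abc,\ 0ab,\ 0bc\},&\text{if }b\text{ is inside the triangle }0ac,\\ \{abc,\ 0ac\},&\text{otherwise.}\end{cases}$$

This family is admissible by step 2. So is a union of two admissible families occupying nonoverlapping angular sectors at $0$.

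Take $\mathcal F_1=\{012\}\cup\mathcal F(234)$ and $\mathcal F_2=\mathcal F(134)$. Together they always represent $12$, $15$ and $25$. Choose two more admissible families according to the other splits that they represent:

| Also in $\mathcal F_1$ | Also in $\mathcal F_2$ | $\mathcal F_3$ | $\mathcal F_4$ |
|---|---|---|---|
| $24$ | $14$ | $\{013,035\}$ | $\{023,034,045\}$ |
| $24$ | $13,34$ | $\{023,035\}$ | $\{014,045\}$ |
| $23,34$ | $14$ | $\{013,035\}$ | $\{024,045\}$ |
| $23,34$ | $13,34$ | $\mathcal F(124)$ | $\{014,045\}$ or $\{024,045\}$ |

In the last row, $\mathcal F(124)$ represents $35$ and one of $14$ and $24$. We choose $\mathcal F_4$ to supply the other. In every row the four families represent all ten splits. Summing (22) over them proves the lemma. ■

*Proof of Theorem 6.1.*

**part 1** Let $Z=\{\int f\psi\,d\mu:0\leqslant\psi\leqslant1\}$, so that $\operatorname{vol}Z=V_2$. In the first $m$ columns, $(Z/m)^m\subset T_K\subset Z^m$. Take volumes and use (21).

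**part 2** We may assume that $K\geqslant3$ and that the sample space is finite. Compute $\Gamma$ in (11) with $A_j=\{x:j(u_x)=j\}$. For $r\geqslant K$ we have $a^{r-1}\leqslant Ca^2$. So (13), (14), (16) and (17) give

$$|1-V_K-\Gamma|\leqslant C\,\Omega_2^{5/4}.$$

Bounding the minimum of $K$ ratios by the minimum of the first two gives

$$\Gamma\leqslant m\sum_{i<j}\sum_{x,y}\min(v_{xi}v_{yj},v_{xj}v_{yi})=m\,\Omega_2.$$

Put $\delta=1-V_2$. By (5) and (18) for two decisions, $\Omega_2\leqslant\delta+C\delta^{5/4}$. Hence $V_K\geqslant1-m\delta-C\delta^{5/4}$, whereas $V_2^m\leqslant1-m\delta+C\delta^2$.

**part 3** Expand (7) in mixed volumes, and symmetrize the square of (21). This gives

$$V_3=\frac8{6!}\int\mathrm{MV}\,d\mu^6,\qquad V_2^2=\frac1{360}\int W\,d\mu^6,$$

with the kernels evaluated at six values of $f$. The first identity passes from finite to general sample spaces by the approximation in section 4.1. Therefore

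$$V_3-V_2^2=\frac1{360}\int(4\,\mathrm{MV}-W)\,d\mu^6\geqslant0. \tag{23}$$

Suppose $V_2>0$. The support of the distribution of $f$ then spans $\mathbb R^3$. We have already seen that equality holds if it has three points.

Otherwise, choose four distinct support points that span $\mathbb R^3$. Their linear relation has at least three nonzero coefficients. Two of these have the same sign, say those of $y$ and $y'$. Call the other points $z$ and $z'$. The form $\theta=\det(\cdot,z,z')$ takes nonzero values of opposite signs at $y$ and $y'$.

At the tuple $(y,y',z,z,z',z')$ we have $W=4w$, where $w=|\theta(y)\theta(y')|>0$. The triples $yzz'$ and $y'zz'$ form an admissible family, with the forms $0$ and $\theta$ in a suitable order. Inequality (22), which did not require general position, gives $\mathrm{MV}\geqslant2w$. The continuous nonnegative integrand in (23) is thus positive at a point of the support, and the inequality is strict. ■

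We have not proved $V_K\geqslant V_2^{K-1}$ for general $J$ and $K$. Part 2 shows that it holds to first order near perfect classification. We also make no claim that the remainder exponent in (5) is optimal.

## T Technical addendum

The following is a counterpart, with a minimum in place of the maximum, of the volume formula of Feng et al. (2026). Step 2 of its proof is the tropical Cramer rule of Richter-Gebert et al. (2005), whose argument we include.

**Lemma T.1.** *Let $q_x\in\mathbb R_+^K$ be finitely many vectors, and let $\eta(\lambda)=\sum_x\min_k\lambda_kq_{xk}$. The set*

$$R=\{y\in\mathbb R_+^K:\langle\lambda,y\rangle<\eta(\lambda)\text{ for some }\lambda\in\mathbb R_+^K\}$$

*has volume*

$$\frac1{K!}\sum_{x_1,\dots,x_K}\min_\sigma\prod_{i=1}^Kq_{x_i,\sigma(i)}.$$

*Proof of Lemma T.1.*

**step 1** Put $Q_x=\operatorname{conv}\{q_{xk}e_k:k\leqslant K\}$ and $Q=\sum_xQ_x$. Then $R=\mathbb R_+^K\setminus(Q+\mathbb R_+^K)$.

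On $\mathbb R_+^K$, the function $\eta$ vanishes whenever $\lambda$ has a zero coordinate. So, up to a null set, $R$ is the union of the pyramids with apex $0$ over the $(K-1)$-dimensional faces of $Q$ with strictly positive inner normal.

Let $S$ denote mixed area measure, indexed by inner unit normals. The pyramid formula and multilinearity give

$$\operatorname{vol}R=\frac1K\sum_{x_1,\dots,x_K}\int\min_k(\lambda_k^+q_{x_1k})\,dS(Q_{x_2},\dots,Q_{x_K};\lambda).$$

It therefore suffices to prove, for every nonnegative $K\times K$ matrix $q$, that

$$(K-1)!\int\min_k(\lambda_k^+q_{1k})\,dS(Q_2,\dots,Q_K;\lambda)=\min_\sigma\prod_iq_{i\sigma(i)}. \tag{24}$$

Mixed area measures are weakly continuous. We may thus assume that the entries are positive and that their logarithms are rationally independent.

**step 2** For $\lambda>0$, join row $i\in\{2,\dots,K\}$ to column $k$ when $k$ minimizes $\lambda_kq_{ik}$. By rational independence, this graph has no cycle.

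The mass of $S$ at $\lambda$ is the mixed volume of the corresponding faces of $Q_2,\dots,Q_K$. It vanishes unless every row has degree at least two. In that case, counting edges shows that the graph is a spanning tree and every row has degree exactly two.

Such a $\lambda$ exists. Consider the transportation problem with costs $\log q_{ik}$, row supplies $K$ and column demands $K-1$. Every row must use at least two columns. Choose $-\log\lambda_k$ to be optimal dual column potentials, and apply complementary slackness.

Fix such a unit vector $\lambda$. After deleting column $k$, the tree has a unique perfect matching, found by rooting it at $k$ and matching each row to its child. Let $\pi_k$ be the product of the entries of $q$ on this matching. The matching uses only row minima of $(\lambda_lq_{il})$. Hence $\pi_k$ is the smallest product among all matchings that omit column $k$, and

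$$\pi_k\prod_{l\ne k}\lambda_l=\prod_{i=2}^K\min_l\lambda_lq_{il}.$$

The right side does not depend on $k$, so $\lambda=\pi/\|\pi\|$. In particular, $\lambda$ is unique.

The $K-1$ faces at $\lambda$ are segments. By uniqueness of the matchings, the maximal minors of their direction vectors are $\pm\pi_k$. The mass of $S$ at $\lambda$ is therefore $\|\pi\|/(K-1)!$. The left side of (24) equals $\min_kq_{1k}\pi_k$, which is the right side. ■
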